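# Learning correlated equilibria in discontinuous games with compact sets of strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Stoltz and Lugosi is extended to games with discontinuous payoffs. It is shown that under Reny's condition of better-reply security, players who know only their own payoff function have regret-minimizing strategies whose empirical frequencies converge to the set of correlated equilibria, and in fact to the mixtures of Nash equilibria. A deterministic version covers quasi-concave games, and a randomized version needs no convexity. Internal regret is measured against payoffs that can be secured, and this benchmark is proved to be optimal. The games in which regret minimization alone forces convergence are characterized.

## 1 Introduction

In a correlated equilibrium (Aumann [1]), a profile of actions is drawn at random, each player learns his own component, and nobody gains by replacing it with another action. One attraction of this notion is that it can be learned. In a finite game, the empirical frequencies of play approach the set of correlated equilibria whenever all players keep their internal regret small (Foster and Vohra [11], Hart and Mas-Colell [12]).

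Stoltz and Lugosi [20] carried this over to infinite games. Their main theorem assumes convex compact strategy sets in normed spaces and continuous payoffs. It provides deterministic strategies if each payoff is concave in the player's own action, and randomized ones otherwise. Later work has concentrated on regret bounds. Rakhlin, Sridharan and Tewari [18] treat general classes of departures. Dagan et al. [4] and Peng and Rubinstein [17] show that swap regret can be minimized whenever external regret can. Fishelson et al. [8] and Hu, Schneider and Wu [14] obtain faster rates for Lipschitz payoffs.

The aim of this paper is to remove the assumption of continuity, which excludes auctions, price competition and contests. The standard existence theorems for such games are due to Reny [19] and assume better-reply security. Our main result (Theorems 6 and 7) is that, for metric strategy sets, this hypothesis also suffices for learning. We know of no earlier learning theorem that covers Reny's class. The conclusion is also stronger than in [20]: outside a set of rounds of density zero, play approaches the set of Nash equilibria. Like the main theorem of [20], the result is asymptotic, and no rate is claimed.

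Both steps of the usual argument fail in better-reply secure games. First, regret in the usual sense cannot always be minimized, even against constant departures (Example 16). We replace it by *secure* internal regret, which gives the usual guarantee when payoffs are continuous and can be minimized for every bounded Borel payoff. Second, play may stay away from the correlated equilibria even when all internal regrets are logarithmic (Example 13).

To overcome the second obstacle we let the players respond to a common, deterministic, calibrated forecast. This idea is due to Kakade and Foster [15] and was developed by Foster and Hart [9,10], who use it to reach approximate Nash equilibria in finite-dimensional games with continuous payoffs. The forecaster is an instance of Vovk's defensive forecasting [21], and approximating payoffs from below by continuous functions is a device from Reny's existence proof. The contribution here is the construction of responses that work for arbitrary bounded Borel payoffs, together with the exact description of what they can guarantee.

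Section 2 gives the definitions. Section 3 states the main result and determines the games in which regret minimization suffices by itself (Theorem 11). The main result is proved in Section 4. Section 5 shows that its regret guarantee is optimal.

## 2 Correlated equilibrium and security

### 2.1 Correlated equilibrium

The game $\Gamma$ has $N\ge2$ players. Throughout, the strategy set $S^k$ of player $k$ is a non-empty compact metric space, and his payoff $h^k$ is a bounded Borel function on $S=\prod_kS^k$. We write $S^{-k}=\prod_{i\ne k}S^i$ and $s=(s^k,s^{-k})$.

For a compact metric space $X$, let $\mathcal P(X)$ be the compact metrizable space of Borel probability measures on $X$, with the weak-$*$ topology. We write $p[g]=\int g\,dp$, and $F(\mu,y)=\int F(x,y)\,d\mu(x)$ for $\mu\in\mathcal P(S^k)$. Functions on $S^{-k}$ are also viewed as functions on $S$. A *departure* is a Borel map $\psi:S^k\to S^k$, and $h^k_\psi(s)=h^k(\psi(s^k),s^{-k})$.

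**Definition 1** (Hart and Schmeidler [13]) *A distribution $\pi\in\mathcal P(S)$ is a correlated equilibrium if, for all players $k$ and all departures $\psi$,*
$$\pi[h^k]\ge\pi[h^k_\psi].\tag{1}$$

The mixed extension $\bar\Gamma$ has strategy sets $\mathcal P(S^k)$. We identify its profiles with the product measures $\sigma$ on $S$, so its payoffs are $\sigma[h^k]=h^k(\sigma^k,\sigma^{-k})$. Its Nash equilibria are the product measures satisfying (1).

### 2.2 Better-reply secure games

**Definition 2** (Reny [19]) *Player $k$ can secure $c$ at $s$ if some $x\in S^k$ satisfies $h^k(x,y)\ge c$ for all $y$ in a neighborhood of $s^{-k}$. Let $U_k(s)$ be the supremum of these numbers $c$. Let $R$ be the set of profiles $s$ for which there is a sequence $s_i\to s$ such that, for all $k$, $\lim_i h^k(s_i)$ exists and is at least $U_k(s)$. The game is better-reply secure if every element of $R$ is a Nash equilibrium.*

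This is Reny's condition in contrapositive form. The elements of $R$, paired with their limit payoffs, are the Reny solutions of Bich and Laraki [3]. The same definition applied to $\bar\Gamma$ gives functions $\bar U_k$ and a set $\bar R$ of product measures.

Each $U_k$ is lower semicontinuous, and the closure of the graph of $(h^1,\dots,h^N)$ is compact. Hence $R$ is compact. It contains every Nash equilibrium, as constant sequences show. So in a better-reply secure game, $R$ is the set of Nash equilibria. The same holds for $\bar R$ and $\bar\Gamma$. If the payoffs are continuous, both $\Gamma$ and $\bar\Gamma$ are better-reply secure.

### 2.3 Floors

In a repeated game a player must also deal with correlation among his opponents. This calls for a second notion of security.

**Definition 3** *A floor of player $k$ is a continuous function $\varphi:S^{-k}\to\mathbb R$ such that $\varphi\le h^k(\mu,\cdot)$ for some $\mu\in\mathcal P(S^k)$. It is pure if $\mu$ can be taken to be a Dirac mass. For a belief $\nu\in\mathcal P(S^{-k})$, let*
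$$W_k(\nu)=\sup_{\varphi\text{ floor}}\nu[\varphi],\qquad V_k(\nu)=\sup_{x\in S^k}\nu[h^k(x,\cdot)].$$

The function $W_k$ is lower semicontinuous, and $W_k\le V_k$. Equality holds if each $h^k(x,\cdot)$ is lower semicontinuous, since such a function is an increasing limit of continuous ones.

**Remark 4** For a product measure $\sigma$ we have $\bar U_k(\sigma)\ge W_k(\sigma^{-k})$, because $\nu\mapsto\nu[\varphi]$ is continuous for every floor $\varphi$. The inequality may be strict. Take $N=3$, $S^2=S^3=[0,1]$ and $h^1(x,\cdot)=1-\mathbf 1_D$, where $D$ is a countable dense subset of the square with at most one point on each horizontal and each vertical line. Then $W_1=0$. However, $(\tau^2\otimes\tau^3)(D)$ is at most the largest atom of $\tau^2$, so $\bar U_1(\sigma)=1$ when $\sigma^2$ is uniform. This gap is the reason why the strategy of Section 4.4 has two modes.

## 3 Regret minimization and convergence

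### 3.1 Secure internal regret

The game is repeated at rounds $t=1,2,\dots$, with profiles $s_1,s_2,\dots$. A strategy of player $k$ gives the law $\sigma^k_t$ of $s_t^k$ as a Borel function of $s_1,\dots,s_{t-1}$. It is *uncoupled* if it is constructed from the strategy sets and $h^k$ alone. Players who follow strategies randomize independently. Arbitrary opponents of player $k$ may use the past and correlate their actions, provided that $s_t^{-k}$ is independent of $s_t^k$ given the past. We write $\sigma_t$ for the conditional law of $s_t$ given the past, and
$$\pi_n=\frac1n\sum_{t=1}^n\delta_{s_t}.$$

In the usual sense, player $k$ has no internal regret with respect to $\psi$ if
$$\limsup_{n\to\infty}\pi_n[h^k_\psi-h^k]\le0.\tag{2}$$

**Definition 5** *A benchmark of player $k$ is a continuous function $f:S\to\mathbb R$ such that $f(x,\cdot)$ is a floor for every $x\in S^k$. It is pure if these floors are pure. Player $k$ has no secure internal regret on a sequence of play if $\limsup_n\pi_n[f-h^k]\le0$ for all his benchmarks $f$.*

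If $h^k$ and $\psi$ are continuous, then $h^k_\psi$ is a pure benchmark. For continuous payoffs, Definition 5 therefore implies (2) for all continuous departures, which is the property used in [20].

### 3.2 Main convergence result

A sequence *converges to a set* if its distance to the set tends to zero. It *approaches the set in density* if this holds along a set $T$ of rounds with $|T\cap[1,n]|/n\to1$.

**Theorem 6 (Main result)** *Let the $S^k$ be convex compact subsets of normed spaces, and let each $h^k$ be bounded, Borel and quasi-concave in $s^k$. The players have deterministic uncoupled strategies with the following properties.*

*(i) If $h^k$ is concave in $s^k$, then $\limsup_n\pi_n[f-h^k]\le0$ for every pure benchmark $f$ of player $k$, uniformly over the opponents' sequences of actions.*

*(ii) If all players follow their strategies, then $s_t$ approaches $R$ in density. If moreover $\Gamma$ is better-reply secure, then $\pi_n$ converges to a compact set of correlated equilibria, namely the distributions supported by the pure Nash equilibria.*

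With randomization, neither convexity nor quasi-concavity is needed.

**Theorem 7 (Main result, randomized version)** *Let the $S^k$ be compact metric spaces and the $h^k$ bounded and Borel. The players have uncoupled strategies with the following properties.*

*(i) Against arbitrary opponents, player $k$ almost surely has no secure internal regret. If $W_k=V_k$ and this function is continuous, then (2) also holds almost surely for each Borel departure $\psi$.*

*(ii) If all players follow their strategies, then $\sigma_t$ almost surely approaches $\bar R$ in density. If moreover $\bar\Gamma$ is better-reply secure, then $\pi_n$ converges almost surely to a compact set of correlated equilibria, namely the closed convex hull of the mixed Nash equilibria.*

For continuous payoffs these statements contain Theorems 6 and 7 of [20]. Reny's existence theorems are not used in the proofs.

**Remark 8** Part (ii) of each theorem uses a forecasting rule that is common to the players and independent of the payoffs. Part (i) needs no such agreement. With uncountable strategy sets, players could in principle coordinate by writing their payoff functions into the digits of one move. The strategies below use no such encoding. The forecaster is restarted in every block of rounds, the responses are Lipschitz functions of the forecast, and the forecaster may read the play through a finite grid (see Section 4.1).

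### 3.3 Some topological facts

In the proofs we normalize so that $0\le h^k\le1$. We give $S$ the sum $d$ of the metrics of its factors, rescaled so that $S$ has diameter at most $1$. The set $\mathcal G$ of $1$-Lipschitz functions $S\to[0,1]$ is compact in the supremum norm. The Kantorovich distance
$$\rho(p,q)=\max_{g\in\mathcal G}|p[g]-q[g]|$$
metrizes $\mathcal P(S)$, and $|p[g]-q[g]|\le L\rho(p,q)$ for every $L$-Lipschitz function $g$.

If $\varphi$ is a floor, so is its positive part $\varphi_+$. So are the Lipschitz functions $y\mapsto\min_{y'}\{\varphi_+(y')+Ld(y,y')\}$, which tend uniformly to $\varphi_+$ as $L\to\infty$. The space of continuous functions on $S^{-k}$ is separable, so we may fix a sequence $(\varphi_j)_{j\ge1}$ that is dense among the Lipschitz floors with values in $[0,1]$. Then
$$W_k(\nu)=\sup_j\nu[\varphi_j]\quad\text{for all }\nu.\tag{3}$$
If $G\le W_k$ is continuous on $\mathcal P(S^{-k})$ and $\eta>0$, then for all large $m$,
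$$G(\nu)<\max_{j\le m}\nu[\varphi_j]+\eta\quad\text{for all }\nu.\tag{4}$$
Indeed, the sets on which the inequality holds form an increasing open cover of a compact space. Both facts remain true for pure floors, with $W_k$ replaced by the supremum over pure floors.

The next two lemmas are proved in the Appendix. For $\pi\in\mathcal P(S)$, let $\pi^k$ be its marginal on $S^k$, and let $\pi_x^{-k}$ be the conditional law of $s^{-k}$ given $s^k=x$.

**Lemma 9** *Let $K$ be a non-empty compact set of Nash equilibria of $\bar\Gamma$. Every element of its closed convex hull is a correlated equilibrium. If $\sigma_t$ almost surely approaches $K$ in density, then $\pi_n$ almost surely converges to this hull.*

**Lemma 10** *The supremum of $\pi[f]$ over the benchmarks $f$ of player $k$ equals $\int W_k(\pi_x^{-k})\,d\pi^k(x)$.*

### 3.4 Joint minimization of secure internal regret

We now determine what regret minimization implies when the players share nothing. Let $\mathcal K$ be the set of $\pi\in\mathcal P(S)$ for which there is a sequence $q_i\to\pi$ in $\mathcal P(S)$ such that, for all $k$, the limit $v^k=\lim_iq_i[h^k]$ exists and
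$$v^k\ge\int W_k(\pi_x^{-k})\,d\pi^k(x).\tag{5}$$

**Theorem 11** *(i) The limit points of $(\pi_n)$, over all sequences of play on which no player has secure internal regret, form exactly the set $\mathcal K$. Hence joint regret minimization forces every limit point to be a correlated equilibrium if and only if every element of $\mathcal K$ is one.*

*(ii) This is the case if $W_k=V_k$ for all $k$ and $\sum_kc_kh^k$ is upper semicontinuous for some positive numbers $c_k$. The mixed extension of such a game is better-reply secure.*

The condition in (ii) is a correlated form of sufficient conditions for existence given by Dasgupta and Maskin [5] and Reny [19].

**Proof** (i) Consider such a sequence, and a subsequence along which $\pi_n\to\pi$. After a further extraction, $\pi_n[h^k]\to v^k$ for all $k$. Then $\pi[f]\le v^k$ for every benchmark $f$ of player $k$, and Lemma 10 gives (5).

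Conversely, let $\pi\in\mathcal K$, and draw $s_t$ from $q_t$, independently over $t$. By the strong law of large numbers, almost surely $\pi_n\to\pi$ and $\pi_n[h^k]\to v^k$ for all $k$. By Lemma 10, no player has secure internal regret on such a sequence.

(ii) Let $\pi\in\mathcal K$. For every departure $\psi$,
$$\pi[h^k_\psi]\le\int V_k(\pi_x^{-k})\,d\pi^k(x)\le v^k.$$
The identity departure gives $\pi[h^k]\le v^k$, while upper semicontinuity gives $\sum_kc_kv^k\le\sum_kc_k\pi[h^k]$. So $v^k=\pi[h^k]$ for all $k$, and (1) follows. Finally, $\bar R\subset\mathcal K$ by Remark 4. The elements of $\bar R$ are therefore product measures satisfying (1). □

Every sequence in (i) is produced by some profile of regret-minimizing strategies. Each player follows the sequence until somebody leaves it, and then starts the strategy of Theorem 7.

**Example 12** In the *all-pay auction*, bids lie in $[0,1]$, the highest bidders share a prize worth $\kappa_k\in(0,1]$ to player $k$, and everyone pays his bid. The function $\sum_kh^k/\kappa_k$ is continuous. Let $h^+$ and $h^-$ be the payoffs of player $k$ if he wins, respectively loses, all ties. Each $h^-(x,\cdot)$ is lower semicontinuous. Also $h^+(x,\cdot)\le h^-(x+\eta,\cdot)+\eta$ for $0<\eta\le1-x$, and $h^+(1,\cdot)\le0=h^-(0,\cdot)$. Hence
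$$W_k(\nu)\ge\sup_x\nu[h^-(x,\cdot)]\ge\sup_x\nu[h^+(x,\cdot)]\ge V_k(\nu),$$
and all four terms are equal. The third is upper semicontinuous in $\nu$, because $h^+$ is upper semicontinuous and $[0,1]$ is compact. So $W_k=V_k$ is continuous, and all conclusions of Theorems 7 and 11 apply. The same argument, with undercutting in place of overbidding, covers *Bertrand competition* with prices in $[0,1]$, zero costs and a continuous nonnegative demand.

In the *lottery contest*, $S^k=[0,1]$ and $h^k(s)=s^k/\sum_is^i-s^k$, with $h^k(0)=1/N$. The payoffs are concave in the player's own action and discontinuous at the origin. Every positive effort has a payoff that is continuous in $s^{-k}$, and $h^k(0,y)\le\lim_{x\downarrow0}h^k(x,y)$. Hence $U_k(s)=\sup_xh^k(x,s^{-k})\ge h^k(s)$. Since $\sum_kh^k$ is continuous, equality holds for all $k$ when $s\in R$. The game is thus better-reply secure, and Theorem 6 applies.

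**Example 13** Under better-reply security, regret minimization alone does not imply convergence. Players 1 and 2 choose in $\{0,1\}$ and have zero payoffs. Player 3 chooses either $z\in[0,1]$ or one of two isolated actions $e_0,e_1$. Action $e_i$ pays $3$ if $s^1=s^2=i$, and $0$ otherwise. Let $M=2$ if $s^1=s^2$, and $M=-1$ otherwise. An action $z>0$ pays $M-z$, and $z=0$ pays $M-1$.

Let $\sigma$ be a product measure under which $(s^1,s^2)$ equals $(0,0)$ with probability $u$ and $(1,1)$ with probability $w$. The probability of $s^1\ne s^2$ is at least $2\sqrt{uw}\ge2\min(u,w)$. So $\sigma[M]\le2\max(u,w)$, and $\sigma[M]=-1$ if $u=w=0$. In all cases,
$$\sigma[M]<3\max(u,w)\le\bar U_3(\sigma).$$
Let $h^+\ge h^3$ be the continuous function obtained by paying $M$ at $z=0$. If $\sigma\in\bar R$, then $\sigma[h^+]\ge3\max(u,w)$. This forces $\sigma^3$ to be carried by the best replies among $e_0,e_1$. Hence $\bar\Gamma$ is better-reply secure.

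Now let the profiles at rounds $2i-1$ and $2i$ be $(0,0,1/i)$ and $(1,1,1/i)$. Over these two rounds player 3 earns $4-2/i$, and no action earns more than $4$. His cumulative regret is therefore $O(\log n)$, uniformly over all departures. However, the departure sending $z>0$ to $z/2$ and $0$ to $1/2$ is a strict improvement on $[0,1]$. So every correlated equilibrium has $s^3\in\{e_0,e_1\}$ almost surely, and the distance from $\pi_n$ to the set of correlated equilibria is bounded away from zero.

## 4 Regret-minimizing algorithms

Time is cut into consecutive blocks $I_1,I_2,\dots$ with $|I_r|=r$. We write $\langle\xi_t\rangle_r=r^{-1}\sum_{t\in I_r}\xi_t$. Since one block is negligible compared with the elapsed time, Cesàro averages of bounded sequences can be estimated block by block.

If $\xi_t$ are martingale differences bounded by $C$, the Hoeffding–Azuma inequality gives
$$\mathbb P\big(|\langle\xi_t\rangle_r|>r^{-1/4}\big)\le2\exp\big(-\sqrt r/(2C^2)\big).\tag{6}$$
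By the Borel–Cantelli lemma, almost surely $|\langle\xi_t\rangle_r|\le r^{-1/4}$ for all large $r$.

### 4.1 Calibrated forecasts

For $L\ge1$, an *$L$-test* is a function $f:\mathcal P(S)\times S\to[-1,1]$ that is $L$-Lipschitz for the metric $\rho+d$. Put $\tilde f(p,s)=f(p,s)-p[f(p,\cdot)]$. The following is a uniform version of deterministic calibration [15,21,10]. A proof is included in the Appendix.

**Proposition 14** *There are positive numbers $\varepsilon_r\to0$ and a Borel rule choosing $p_t\in\mathcal P(S)$ from the earlier profiles of the current block, both depending only on $(S,d)$, such that for every sequence of play, every $r$ and every $L$-test $f$,*
$$|\langle\tilde f(p_t,s_t)\rangle_r|\le L\varepsilon_r.\tag{7}$$

If the forecaster sees each profile of block $r$ only after it is rounded to a finite grid, with error at most $\varepsilon_r$, then (7) holds for the true profiles with $2\varepsilon_r$ in place of $\varepsilon_r$. This is enough for all that follows.

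When all players respond smoothly to the forecast, the forecast becomes accurate.

**Lemma 15** *There are numbers $\gamma_r\to0$, depending only on $(S,d)$, with the following property. Suppose that, almost surely, for all large $r$ there is an $\varepsilon_r^{-1/2}$-Lipschitz map $B_r:\mathcal P(S)\to\mathcal P(S)$ with $\sigma_t=B_r(p_t)$ for all $t\in I_r$. Then almost surely $\langle\rho(p_t,\sigma_t)\rangle_r\le\gamma_r$ for all large $r$.*

**Proof** Let $(g_i)$ be dense in $\mathcal G$. Its first $J$ terms form an $\eta_J$-net of $\mathcal G$, where $\eta_J\to0$. Put $D_i(p)=B_r(p)[g_i]-p[g_i]$. The function $f_i(p,s)=D_i(p)g_i(s)$ is a $(1+\varepsilon_r^{-1/2})$-test, and
$$\tilde f_i(p_t,s_t)=D_i(p_t)^2+\big(\sigma_t[g_i]-p_t[g_i]\big)\big(g_i(s_t)-\sigma_t[g_i]\big).$$
The last term is a martingale difference bounded by $1$. Apply (7), and apply (6) with a union bound over $i\le r$. Almost surely, for all large $r$ and all $i\le r$,
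$$\langle D_i(p_t)^2\rangle_r\le\omega_r:=\varepsilon_r+\sqrt{\varepsilon_r}+r^{-1/4}.$$
Now $\rho(p_t,\sigma_t)\le2\eta_J+\sum_{i\le J}|D_i(p_t)|$. By the Cauchy–Schwarz inequality we may take $\gamma_r=\min_{J\le r}(2\eta_J+J\sqrt{\omega_r})$, which tends to zero. □

### 4.2 Lipschitz responses

Given an integer $m\ge1$ and finitely many Lipschitz functions $\theta_j:\mathcal P(S)\to[0,1]$, define their *weights at level $m$* by
$$w_j(p)=\frac{e_j(p)}{\sum_ie_i(p)},\qquad e_j(p)=\Big(1-m\big(\max_i\theta_i(p)-\theta_j(p)\big)\Big)_+.$$
The denominator is at least $1$, so the vector $w(p)$ is a Lipschitz function of $p$. We measure such vectors in the $\ell^1$ norm. Moreover,
$$w_j(p)>0\quad\Longrightarrow\quad\theta_j(p)\ge\max_i\theta_i(p)-1/m.\tag{8}$$

At each level $m$ a player will use finitely many Lipschitz functions and weight maps. Let $\Lambda_m\ge1$ bound their Lipschitz constants. In block $r$ he uses a level $m_r$, where $m_r\to\infty$ so slowly that
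$$m_r\Lambda_{m_r}\big(\sqrt{\varepsilon_r}+\gamma_r\big)\to0.\tag{9}$$
Each player makes this choice on his own. When the player and the block are fixed we write $m$ and $\Lambda$, adding a superscript $k$ if needed. By (9), $\sum_k\Lambda^k\le\varepsilon_r^{-1/2}$ for all large $r$.

Both strategies start from a sequence $(\varphi_j)$ as in Section 3.3. From now on, $w$ denotes the weights of the functions $p\mapsto p[\varphi_j]$, $1\le j\le m$, and
$$a(p)=\max_{1\le j\le m}p[\varphi_j],\qquad A(p,s)=\sum_{j=1}^mw_j(p)\varphi_j(s^{-k}).$$
The constant $\Lambda$ covers $\varphi_1,\dots,\varphi_m$ and $w$, so $A$ is a $\Lambda$-test. By (7) and (8), on every sequence of play,
$$\langle A(p_t,s_t)\rangle_r\ge\langle a(p_t)\rangle_r-1/m-\Lambda\varepsilon_r.\tag{10}$$

### 4.3 Proof of Theorem 6

Take for $(\varphi_j)$ the dense sequence of pure floors, with $\varphi_j\le h^k(x_j,\cdot)$. Player $k$ plays
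$$s_t^k=x(p_t),\qquad x(p)=\sum_{j=1}^mw_j(p)x_j.$$
Since $S^k$ has diameter at most $1$, the map $x(\cdot)$ is $\Lambda$-Lipschitz.

(i) By concavity, $h^k(s_t)\ge A(p_t,s_t)$. Let $f$ be a pure benchmark and $\eta>0$. Choose a Lipschitz function $f'$ within $\eta$ of $f$, and let $C\ge1$ bound both $|f'|$ and its Lipschitz constant. Then $(p,s)\mapsto f'(x(p),s^{-k})/C$ is a $\Lambda$-test, so
$$\langle f(s_t)\rangle_r\le\big\langle p_t[f(x(p_t),\cdot)]\big\rangle_r+2\eta+C\Lambda\varepsilon_r.$$
Apply (4) to the continuous function $G(\nu)=\max_x\nu[f(x,\cdot)]$. For large $r$, the first term on the right is at most $\langle a(p_t)\rangle_r+\eta$. With (10), we get
$$\langle f(s_t)-h^k(s_t)\rangle_r\le3\eta+1/m+(C+1)\Lambda\varepsilon_r.$$
Neither this bound nor the threshold on $r$ depends on the opponents' actions. By (9), this proves (i).

(ii) If all players follow their strategies, then $\sigma_t=\delta_{s_t}$ is a $\sum_k\Lambda^k$-Lipschitz function of $p_t$ within each block. So Lemma 15 applies. Write $\rho_t=\rho(p_t,\sigma_t)$. By quasi-concavity and (8),
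$$h^k(s_t)\ge\min_{j:\,w_j(p_t)>0}\varphi_j(s_t^{-k})\ge a(p_t)-\frac1m-\Lambda\rho_t\ge\max_{j\le m}\varphi_j(s_t^{-k})-\zeta_t,\tag{11}$$
where
$$\zeta_t=\sum_{i=1}^N\Big(\frac1{m^i}+2\Lambda^i\rho_t\Big)>0.\tag{12}$$
By Lemma 15 and (9), $\langle\zeta_t\rangle_r\to0$. Let $T$ consist, in each block, of the rounds at which $\zeta_t$ is at most the square root of its block average. By Markov's inequality $T$ has density one, and $\zeta_t\to0$ along $T$.

Let $s$ be a limit point of $(s_t)_{t\in T}$. Pass to a subsequence tending to $s$ along which each $h^k(s_t)$ tends to some $v^k$. By (11), $v^k\ge\sup_j\varphi_j(s^{-k})$. If player $k$ can secure $c>0$ at $s$, then $y\mapsto c\,(1-Ld(y,s^{-k}))_+$ is a pure floor for large $L$. Hence $\sup_j\varphi_j(s^{-k})\ge U_k(s)$, and $s\in R$.

By compactness, $R$ is non-empty and $s_t$ converges to $R$ along $T$. The last assertion follows from Lemma 9 with $K=\{\delta_s:s\in R\}$. □

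### 4.4 Proof of Theorem 7

Here a player has two targets. He must earn $W_k$ against opponents who may be correlated, and the possibly larger amount $\bar U_k$ against opponents who follow their strategies. We give him one response for each target.

*The strategy.* Take for $(\varphi_j)$ the dense sequence of all floors from Section 3.3, with $\varphi_j\le h^k(\mu_j,\cdot)$. Put $\theta_j(p)=p[\varphi_j]$ for $j\ge1$. Let $\Theta$ be the set of Lipschitz functions $\theta:\mathcal P(S)\to[0,1]$ for which some $\mu\in\mathcal P(S^k)$ satisfies
$$\theta(\sigma)\le h^k(\mu,\sigma^{-k})\quad\text{for all product measures }\sigma.\tag{13}$$
This set is separable in the supremum norm. Choose a dense sequence $\theta_{-1},\theta_{-2},\dots$ in it, with corresponding $\mu_{-1},\mu_{-2},\dots$. Every pair $(\theta_j,\mu_j)$, with $j$ of either sign, satisfies (13).

If player $k$ can secure $c>0$ at $\sigma$ in $\bar\Gamma$, then $p\mapsto c\,(1-L\rho(p,\sigma))_+$ belongs to $\Theta$ for large $L$. Hence, for every product measure $\sigma$,
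$$\sup_j\theta_j(\sigma)\ge\bar U_k(\sigma).\tag{14}$$

Let $w'$ be the weights at level $m$ of the $2m$ functions $\theta_j$ with $1\le|j|\le m$. Let $b$ be the maximum of these functions, so that $b\ge a$. The constant $\Lambda$ now also covers these functions and $w'$. In each block the player uses one of two rules:
$$\text{safe: }\ \sigma_t^k=\sum_jw_j(p_t)\mu_j,\qquad\qquad\text{bold: }\ \sigma_t^k=\sum_jw'_j(p_t)\mu_j.$$
A bold block $r$ *fails* if
$$\langle h^k(s_t)\rangle_r<\langle a(p_t)\rangle_r-1/m-\Lambda\gamma_r-r^{-1/4}.$$
Block $r$ is bold if at most $\sqrt r$ of the player's earlier blocks have failed, and safe otherwise. Falling back on a safe rule after a failed test is a standard device; see, e.g., [6].

(i) By induction, at most $\sqrt r+1$ of the first $r$ blocks fail. The rounds in failed blocks thus have density zero.

Write $y_t=s_t^{-k}$. In a safe block, $h^k(\sigma_t^k,y_t)\ge A(p_t,s_t)$. We use (10), and apply (6) to $h^k(s_t)-h^k(\sigma_t^k,y_t)$. In a bold block that does not fail, we use the definition of failure. In both cases, almost surely,
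$$\langle h^k(s_t)\rangle_r\ge\langle a(p_t)\rangle_r-o(1).\tag{15}$$

Let $F$ be a bounded Borel function on $S$, and suppose that some continuous function $G$ satisfies
$$\sup_x\nu[F(x,\cdot)]\le G(\nu)\le W_k(\nu)\quad\text{for all }\nu.\tag{16}$$
Let $u\in\{w,w'\}$ be the weight map used in block $r$. Put $n_j=\langle u_j(p_t)\rangle_r$. For the indices with $n_j>0$, define the belief $\nu_j=\langle u_j(p_t)\delta_{y_t}\rangle_r/n_j$. Fix $\eta>0$. For large $r$, (4) gives
$$\begin{aligned}
\langle F(\sigma_t^k,y_t)\rangle_r&=\sum_jn_j\,\nu_j[F(\mu_j,\cdot)]\le\sum_jn_jG(\nu_j)\\
&\le\eta+\sum_j\max_{1\le i\le m}\langle u_j(p_t)\varphi_i(y_t)\rangle_r\\
&\le\eta+\langle a(p_t)\rangle_r+2m\Lambda\varepsilon_r.
\end{aligned}$$
The last step applies (7) to the $\Lambda$-tests $u_j(p)\varphi_i(s^{-k})$, and uses $p_t[\varphi_i]\le a(p_t)$ and $\sum_ju_j=1$.

Combine this with (9), (15), and (6) applied to $F(s_t)-F(\sigma_t^k,y_t)$. Since $\eta$ is arbitrary and failed blocks are negligible,
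$$\limsup_n\pi_n[F-h^k]\le0\quad\text{almost surely.}$$

A benchmark $f$ satisfies (16) with $G(\nu)=\max_x\nu[f(x,\cdot)]$. The benchmarks form a separable set in the supremum norm, so the conclusion holds almost surely for all of them at once. If $W_k=V_k$ is continuous, then $F=h^k_\psi$ satisfies (16) with $G=V_k$. This proves (i).

(ii) Let all players follow their strategies. Then $\sigma_t$ is a product measure. Changing the weights of one factor moves a product measure, in the distance $\rho$, by at most the $\ell^1$ norm of the change. So whichever rules the players use in block $r$, we have $\sigma_t=B_r(p_t)$ for a $\sum_k\Lambda^k$-Lipschitz map $B_r$. Hence Lemma 15 applies. Write again $\rho_t=\rho(p_t,\sigma_t)$.

In a block that is bold for player $k$, (13) and (8) give
$$\sigma_t[h^k]\ge\sum_jw'_j(p_t)\theta_j(\sigma_t)\ge b(p_t)-1/m-\Lambda\rho_t.\tag{17}$$
Average over the block. Use $b\ge a$, Lemma 15, and (6) applied to $h^k(s_t)-\sigma_t[h^k]$. It follows that almost surely only finitely many blocks fail. Therefore all late blocks are bold for all players.

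With $\zeta_t$ as in (12), inequality (17) then yields, for all $k$ and all large $t$,
$$\sigma_t[h^k]\ge\max_{1\le|j|\le m}\theta_j(\sigma_t)-\zeta_t.$$
As in Section 4.3, almost surely $\zeta_t\to0$ along a set $T$ of density one. Consider a subsequence of $T$ along which $\sigma_t\to\sigma$ and $\sigma_t[h^k]\to v^k$ for all $k$. Then $\sigma$ is a product measure, and $v^k\ge\sup_j\theta_j(\sigma)\ge\bar U_k(\sigma)$ by (14). Thus $\sigma\in\bar R$.

By compactness, $\bar R$ is non-empty and $\sigma_t$ converges to it along $T$. Lemma 9 with $K=\bar R$ gives the last assertion. □

## 5 A note on optimality

We first show that (2) cannot replace secure internal regret in Theorem 7, even under the assumptions of Theorem 11(ii). The argument is the binary search familiar from online learning (Littlestone [16]).

**Example 16** Let $S^1=[0,1]$ and $S^2=[0,1]^2$. Put $h^1(x,y)=1$ if $y_1<x<y_2$ and $h^1(x,y)=0$ otherwise, and let $h^2=-h^1$. Then $W_1=V_1$ by lower semicontinuity, $W_2=V_2=0$, and the sum of the payoffs is constant.

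Draw $\xi$ uniformly from $[0,1]$. At round $t$, let player 2 play the endpoints of the dyadic interval of length $2^{-t}$ that contains $\xi$. Under any strategy, the conditional expected payoff of player 1 is at most $1/2$ in each round. The constant departure to $\xi$ almost surely earns $1$ in every round. By Fubini's theorem, there is a fixed $\xi$ for which (2) fails almost surely.

By Lemma 10, the strategy of Theorem 7 almost surely guarantees (5) at every limit point $(\pi,v^k)$ of $(\pi_n,\pi_n[h^k])$. The next theorem shows that, in any game, no strategy can raise $W_k$ in this guarantee at even a single belief.

**Theorem 17** *Let $\nu\in\mathcal P(S^{-k})$. Against any strategy of player $k$, the opponents can play so that, almost surely,*
$$\rho(\pi_n,\pi_n^k\otimes\nu)\to0\qquad\text{and}\qquad\limsup_n\pi_n[h^k]\le W_k(\nu).$$

**Proof** For $\mu\in\mathcal P(S^k)$ and $Y\in S^{-k}$, put
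$$\ell_t(\mu,Y)=\inf_{y\in S^{-k}}\{h^k(\mu,y)+t\,d(Y,y)\}.$$
The function $\ell_t(\mu,\cdot)$ is Lipschitz and at most $h^k(\mu,\cdot)$. It is therefore a floor, and $\nu[\ell_t(\mu,\cdot)]\le W_k(\nu)$.

The expression in braces is bounded and Borel in $(\mu,Y,y)$. For such a function on a product of compact metric spaces, there is a universally measurable map $y_t^*(\mu,Y)$ that attains the infimum within $1/t$ [2, Proposition 7.50]. At round $t$, the opponents draw $Y_t$ from $\nu$, independently of the past and of $s_t^k$, and play $y_t=y_t^*(\sigma_t^k,Y_t)$. Inductively in $t$, we replace $y_t^*$ by a Borel map that agrees with it almost everywhere for the law of $(\sigma_t^k,Y_t)$.

The conditional expectation of $h^k(s_t)$ given the past is almost surely at most $W_k(\nu)+1/t$. The second assertion follows from the strong law for bounded martingale differences.

Since $0\le h^k\le1$, we also have $d(Y_t,y_t)\le2/t$ almost surely. For $g\in\mathcal G$, the variables $g(s_t^k,Y_t)-\nu[g(s_t^k,\cdot)]$ are bounded martingale differences. Hence $\pi_n[g]-(\pi_n^k\otimes\nu)[g]\to0$ almost surely. Compactness of $\mathcal G$ gives the first assertion. □

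**Corollary 18** *The following are equivalent.*

*(a) $W_k=V_k$.*

*(b) Player $k$ has a strategy such that, against arbitrary opponents, almost surely every limit point $(\pi,v)$ of $(\pi_n,\pi_n[h^k])$ satisfies $v\ge\pi[h^k_\psi]$ for all Borel departures $\psi$.*

**Proof** Under (a), Theorem 7(i) and Lemma 10 give $v\ge\int V_k(\pi_x^{-k})\,d\pi^k(x)\ge\pi[h^k_\psi]$. If (a) fails, choose $\nu$ and $x$ with $\nu[h^k(x,\cdot)]>W_k(\nu)$. The opponents of Theorem 17 and the constant departure to $x$ contradict (b). □

## Appendix

### Proof of Lemma 9

The set of measures $\int\sigma\,dQ(\sigma)$ with $Q\in\mathcal P(K)$ is convex, compact and contains $K$. So every $\pi$ in the closed convex hull of $K$ has this form. By the monotone class theorem, the identity $\pi[g]=\int\sigma[g]\,dQ(\sigma)$ extends from continuous functions to bounded Borel functions. Integrating (1) with respect to $Q$ shows that $\pi$ is a correlated equilibrium.

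Let $\bar\sigma_n=n^{-1}\sum_{t\le n}\sigma_t$. Since $\rho$ is jointly convex, the distance from $\bar\sigma_n$ to the hull is at most $n^{-1}\sum_{t\le n}\rho(\sigma_t,K)$, which tends to zero. For each $g\in\mathcal G$, the strong law for martingale differences gives $\pi_n[g]-\bar\sigma_n[g]\to0$ almost surely. Since $\mathcal G$ is compact, $\rho(\pi_n,\bar\sigma_n)\to0$ almost surely. □

### Proof of Lemma 10

A benchmark $f$ satisfies $\pi_x^{-k}[f(x,\cdot)]\le W_k(\pi_x^{-k})$ for all $x$. This gives one inequality.

For the other, fix $\eta>0$. By (3) and monotone convergence, there are an integer $m$ and a Borel partition $E_1,\dots,E_m$ of $S^k$ with
$$\sum_{j=1}^m\int_{E_j}\pi_x^{-k}[\varphi_j]\,d\pi^k(x)\ge\int W_k(\pi_x^{-k})\,d\pi^k(x)-\eta.$$
Choose compact sets $C_j\subset E_j$ whose union has $\pi^k$-measure at least $1-\eta$. The open sets $S^k\setminus\bigcup_{i\ne j}C_i$ cover $S^k$. A continuous partition of unity $(\chi_j)$ subordinate to this cover satisfies $\chi_j=1$ on $C_j$.

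The floors form a convex set, so $f(x,y)=\sum_j\chi_j(x)\varphi_j(y)$ is a benchmark. Since $0\le\varphi_j\le1$, we have $\pi[f]\ge\int W_k(\pi_x^{-k})\,d\pi^k(x)-2\eta$. □

### Proof of Proposition 14

We use Ky Fan's inequality [7]. Let $C$ be a non-empty convex compact subset of a Hausdorff topological vector space. Let $H:C\times C\to\mathbb R$ be lower semicontinuous in its first argument and concave in its second, with $H(p,p)\le0$ for all $p$. Then some $p\in C$ satisfies $H(p,q)\le0$ for all $q\in C$.

By the Arzelà–Ascoli theorem, the $1$-tests form a compact set. Let $(f_i)_{i\ge1}$ be dense in it. Its first $J$ terms form an $\eta_J$-net, where $\eta_J\to0$. Fix also a dense sequence in $\mathcal P(S)$.

At round $t$, let $Z_i$ be the sum of $\tilde f_i(p_{t'},s_{t'})$ over the earlier rounds $t'$ of the current block, and put
$$H_t(p,s)=\sum_{i\ge1}2^{-i}Z_i\tilde f_i(p,s).$$
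The series converges uniformly, so $H_t$ is continuous. Also $p[H_t(p,\cdot)]=0$ for all $p$. Ky Fan's inequality, applied to $(p,q)\mapsto q[H_t(p,\cdot)]$, gives a point $p$ with $\max_sH_t(p,s)\le0$. By continuity, some member of the fixed dense sequence has $\max_sH_t(p,s)\le1$. Let $p_t$ be the first such member. This rule is Borel.

Since $|\tilde f_i|\le2$, the quantity $\sum_i2^{-i}Z_i^2$ grows by at most $2H_t(p_t,s_t)+4\le6$ per round. Hence $|\langle\tilde f_i(p_t,s_t)\rangle_r|\le(6\cdot2^i/r)^{1/2}$. It follows that (7) holds for all $1$-tests with
$$\varepsilon_r=\inf_{J\ge1}\Big\{2\eta_J+(6\cdot2^J/r)^{1/2}\Big\},$$
which is positive and tends to zero. For an $L$-test $f$, apply this to $f/L$. □

## References

[1] R.J. Aumann. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1:67–96, 1974.

[2] D.P. Bertsekas and S.E. Shreve. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, New York, 1978.

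[3] P. Bich and R. Laraki. On the existence of approximate equilibria and sharing rule solutions in discontinuous games. *Theoretical Economics*, 12:79–108, 2017.

[4] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. *Proceedings of STOC*, 2024.

[5] P. Dasgupta and E. Maskin. The existence of equilibrium in discontinuous economic games, I: Theory. *Review of Economic Studies*, 53:1–26, 1986.

[6] C. Daskalakis, A. Deckelbaum, and A. Kim. Near-optimal no-regret algorithms for zero-sum games. *Proceedings of SODA*, 2011.

[7] K. Fan. A minimax inequality and applications. In O. Shisha, editor, *Inequalities III*, pages 103–113. Academic Press, New York, 1972.

[8] M. Fishelson, R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider, and Y. Teng. Full swap regret and discretized calibration. *Proceedings of ALT*, 2025. arXiv:2502.09332.

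[9] D.P. Foster and S. Hart. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. *Games and Economic Behavior*, 109:271–293, 2018.

[10] D.P. Foster and S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 129:3447–3490, 2021.

[11] D.P. Foster and R. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 21:40–55, 1997.

[12] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68:1127–1150, 2000.

[13] S. Hart and D. Schmeidler. Existence of correlated equilibria. *Mathematics of Operations Research*, 14:18–25, 1989.

[14] L. Hu, J. Schneider, and Y. Wu. Near-optimal swap regret minimization for convex losses. arXiv:2602.08862, 2026.

[15] S.M. Kakade and D.P. Foster. Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences*, 74:115–130, 2008.

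[16] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[17] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *Proceedings of STOC*, 2024.

[18] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: Beyond regret. *Proceedings of COLT*, 2011.

[19] P.J. Reny. On the existence of pure and mixed strategy Nash equilibria in discontinuous games. *Econometrica*, 67:1029–1056, 1999.

[20] G. Stoltz and G. Lugosi. Learning correlated equilibria in games with compact sets of strategies. *Games and Economic Behavior*, 59:187–208, 2007. Theorem numbers refer to the preprint of May 2005.

[21] V. Vovk. Predictions as statements and decisions. arXiv:cs/0606093, 2006.
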